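# The Communication Cost of a Sample: A Coding Theorem for Distributed Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ terminals holds $n$ independent samples from an unknown distribution $q$ on $k$ symbols. We determine how many bits they must send to leave the decoder as well off, for all statistical tasks at once, as if it held $s$ samples from each terminal. For large $m$ the answer is $C=H_n(q)-H_{n-s}(q)$ bits per terminal, where $H_j(q)$ is the entropy of the histogram of $j$ samples. This holds for all $q,n,k,s$, up to an additive $O(\log(C+2))$. A sequential protocol delivers exact independent samples at this cost. The matching lower bound covers all interactive protocols, even those required only to retain Kullback–Leibler divergences. It rests on a new maximum entropy property of the Poisson law. Without interaction, sending whole histograms is order-optimal, so adaptivity saves a factor of order $\log(2+n/k)$. We also obtain the cost of estimation with Sanov's error exponent, and the sharp minimax constant under the squared loss when $n\gg k$ and the message length is proportional to $k$.

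## I. Introduction

In federated learning and related settings, the data sit at many terminals and only short messages reach the party that draws conclusions. A basic test case is the estimation of a distribution $q$ on $k$ symbols by $m$ terminals, each holding $n$ samples and sending $l$ bits. The case $n=1$ is treated in [3], [4]. For $n>1$, rates were found up to logarithmic factors by Acharya et al. [2] under the $\ell^1$ loss, and by Yuan, Guo and Huang [1] under $\ell^p$ losses in most regimes. The protocols of [1] vary with the regime and the loss. Most are interactive, and the need for interaction is left open there.

These results share a common form. For $1\le p\le2$ and enough terminals, the upper bounds of [1] equal the centralized rate $k^{1-p/2}N^{-p/2}$ at the sample size
$$N\asymp m\min\Big\{n,\ \frac{l}{\log(1+k/n)},\ \frac{n2^l}{k}\Big\}.\tag{1}$$
A similar quantity governs nonparametric problems [5]. This suggests a question that mentions no loss function: how many samples is a message worth?

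For $n=1$, Acharya, Canonne and Tyagi [3] showed that the decoder can generate one exact sample per $\Theta(1+k/2^l)$ terminals. For $n\gg k$, such a literal reading of (1) would require many samples per transmitted bit. We show that this is possible, and we find the optimal exchange rate between bits and samples.

- We give one sequential protocol that delivers exact samples at the cost $H_n(q)-H_{n-s}(q)$. Any centralized estimator or test can be run on its output.
- We prove a matching lower bound at every $q$, including the leading constant. It also applies to protocols that produce no samples but retain their error exponents.
- We determine the worst-case total cost up to absolute constants, with and without interaction. The two costs differ by an unbounded factor.
- We return to the fixed-length model of [1] and obtain a sharp minimax constant.

The protocol combines channel simulation [6]–[8] with a reference distribution learned from earlier outputs. The latter idea comes from universal sample coding [9]. There, as in [10], a single encoder knows $q$ exactly, which corresponds to $n=\infty$, and the main term of our formula is absent.

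The main technical work is the lower bound. Known maximum entropy properties of the Poisson law [11]–[13] concern a single distribution under a structural or convex order constraint. We need one for a random distribution whose log generating function is constrained only on average. Differences of Poisson entropies also appear in [14], for a distortion that is itself defined through conditional entropy.

Section II sets up the problem and Section III states the results. Section IV gives the protocol, Section V the entropy inequality, and Section VI the lower bounds. Section VII discusses what remains open.

## II. Problem Formulation

Let $k\ge2$, let $\Delta$ be the set of distributions on $\{1,\dots,k\}$, and let $\Delta^\circ$ be the subset with full support. Terminal $i\in\{1,\dots,m\}$ observes $n$ samples from $q\in\Delta$, with histogram $T_i=(T_{iw})_w$. All samples are independent.

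A *protocol* uses common randomness $U$ and a public transcript $\Pi$. The next speaker, and the decision to stop, are determined by $U$ and the bits written so far. Each bit may also depend on the speaker's samples and private randomness. The decoder sees $V=(U,\Pi)$, whose law is $P_q^V$. The *cost* is $L(q)=\mathbb E_q|\Pi|$.

A protocol is *non-interactive* if each terminal writes one word of a prefix-free code without reading the transcript. In an *$(m,n,k,l)$-protocol*, the terminals speak once, in order, and write $l$ bits each. As in [1], $R(m,n,k,l,p)$ is the minimax value of $\mathbb E\|\hat q-q\|_p^p$ over the latter protocols.

We measure the worth of a transcript in a strong sense and in a weak sense.

- A protocol *produces $N$ samples* if some function of $V$ has law $q^{\otimes N}$ for every $q\in\Delta$.
- Its *effective sample size* at $q\in\Delta^\circ$ is
$$N_{\rm eff}(q)=\inf_{q'\in\Delta^\circ\setminus\{q\}}\frac{D(P_q^V\|P_{q'}^V)}{D(q\|q')}.$$

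By data processing, producing $N$ samples implies $N_{\rm eff}\ge N$ on $\Delta^\circ$.

*Remark 1.* By Stein's lemma, $N_{\rm eff}(q)\ge N$ means that repeated runs of the protocol test $q$ against every alternative with at least the error exponent of $N$ samples per run. Comparing procedures by ratios of exponents goes back to Bahadur [15]; see also [16]. Distributions without full support are handled by shrinking the alphabet.

We use two standard facts. The likelihood of a transcript factorizes over terminals. Hence the $T_i$ are independent given $V$, and a terminal that wrote nothing keeps its prior law. Also, transcripts are prefix-free given $U$, so
$$L(q)\ge H(\Pi\mid U)\ge\sum_{i=1}^m I(T_i;V).\tag{2}$$

Information is measured in bits unless stated otherwise. The symbols $\preceq,\succeq,\asymp$ hide absolute constants. Let $M_j$ be the multinomial law of the histogram of $j$ samples from $q$, let $H_j(q)$ be its entropy, and let $\hat q_j$ be the corresponding empirical distribution. Let $\pi_\lambda$ be the Poisson law of mean $\lambda$, and $h(\lambda)$ its entropy. Define
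$$C_q(n,s)=H_n(q)-H_{n-s}(q),\qquad \Gamma(a,b)=\sum_{j=a+1}^b\log\Big(1+\frac{k-1}{j}\Big).$$
Thus $\Gamma(0,N)=\log\binom{N+k-1}{k-1}$ is the logarithm of the number of histograms of size $N$.

## III. Main Results and Our Methods

### A. The Optimal Cost at Every Distribution

**Theorem 1.** *Let $1\le s\le n$ be an integer and write $C=C_q(n,s)$.*

*(a) There is a protocol, in which each terminal speaks once, that produces $ms$ samples and satisfies, for every $q\in\Delta$,*
$$\frac{L(q)}m\le C'+2\log(C'+2)+2,\qquad C'=C+\frac{\Gamma(0,ms)}m.$$

*(b) For every protocol and every $q\in\Delta^\circ$ with $N_{\rm eff}(q)\ge ms$,*
$$\frac{L(q)}m\ge C-\tfrac12\log(C+2)-c_0,$$
*where $c_0$ is an absolute constant.*

Note that $C'\to C$ as $m\to\infty$. Part (b) holds for every $m$, even if the protocol is designed for the particular $q$.

Part (a) is proved in Section IV. A terminal does not spell out its samples. It points to an entry of a public random list that is distributed as a random subsample of its data.

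Part (b) is proved in Section VI. The condition on $N_{\rm eff}$ bounds the average log generating function of the decoder's posterior for each count. Under that bound, the posterior entropy is at most that of a shifted Poisson law.

*Remark 2.* We show in Section IV that
$$C_q(n,s)=\sum_{j=n-s+1}^n\mathbb E\,D(\hat q_j\|q).\tag{3}$$
So a terminal with $j$ unused samples can supply one more for $H(q)-\mathbb EH(\hat q_j)$ bits, which is the bias of the plug-in entropy estimator. For $n=1$ this is Shannon's $H(q)$. For fixed $q\in\Delta^\circ$ and $n-s\to\infty$, we have $C=\frac{k-1}2\log\frac n{n-s}+o(1)$.

The same quantity is the cost of estimating $q$ with high confidence.

**Corollary 1.** *Fix $n,k,s$ and let $m\to\infty$. Consider protocols whose estimates $\hat q\in\Delta$ satisfy Sanov's bound for $ms$ samples:*
$$\mathbb P_{q'}[D(\hat q\|q')\ge\epsilon]\le2^{-ms\epsilon+o(m)}\quad\text{for each }q'\in\Delta^\circ,\ \epsilon>0.\tag{4}$$
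*Every such sequence has $\liminf L(q)/m\ge C-\frac12\log(C+2)-c_0$ on $\Delta^\circ$. One such sequence has $\limsup L(q)/m\le C+2\log(C+2)+2$ on $\Delta$.*

### B. The Optimal Cost With and Without Interaction

Let $L_{\rm int}$ be the infimum of $\sup_qL(q)$ over protocols that produce $N$ samples. Let $L_{\rm non}$ be the same infimum over non-interactive protocols.

**Theorem 2.** *For all $m,n,k$ and $1\le N\le mn/2$,*
$$L_{\rm int}\asymp N\log\Big(1+\frac kn\Big)+\Gamma(0,N),\qquad L_{\rm non}\asymp\frac Nn\,\Gamma(0,n)+\Gamma(0,N).$$
*In each formula, the first term remains a lower bound, up to a constant factor, if we only require $N_{\rm eff}\ge N$ on $\Delta^\circ$.*

The order of the cost per sample for large $N$ is summarized below.

| Regime | Interactive | Non-interactive |
|---|---|---|
| $n\le k$ | $\log(1+k/n)$ | $\log(1+k/n)$ |
| $n>k$ | $k/n$ | $(k/n)\log(1+n/k)$ |

*Remark 3.* The factor $\log(1+k/n)$ in (1) is not matched by the lower bounds of [1], [2] when $n\ll k$. Theorem 2 shows that it is necessary for the effective sample size. It also shows that adaptivity is necessary for this purpose when $n\gg k$.

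### C. Consequences for Messages of Fixed Length

**Theorem 3.** *Suppose that $l\ge4\log(3k^2)$ and*
$$m\ge\frac{2N}n+\frac4l\Big[N\log\Big(1+\frac{2k}n\Big)+\Gamma(0,N)\Big].\tag{5}$$
*Then some $(m,n,k,l)$-protocol has an output whose law is within total variation distance $m2^{-l/4}$ of $q^{\otimes N}$, for every $q$.*

Every centralized guarantee for a bounded loss therefore transfers to the distributed problem. For example, if $1\le p\le2$, then
$$R(m,n,k,l,p)\le k^{1-p/2}N^{-p/2}+2m2^{-l/4}.$$
This recovers the rates given by (1) when $l/\log(mnk)$ and $ml/(k\log(mn))$ exceed a large constant. In the following regime, producing samples is optimal including the constant.

**Theorem 4.** *Let $k\to\infty$ with $l/k\to\rho\in(0,\infty)$, $n/k\to\infty$, $m/\log n\to\infty$ and $\log(mn)=o(k)$. Then*
$$R(m,n,k,l,2)=\frac{1+o(1)}{mn\,(1-4^{-\rho})}.$$

The factor $1-4^{-\rho}$ is familiar from the Gaussian CEO problem [17]. The proof is in Appendix B.

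## IV. The Protocol for the Upper Bounds

All the interactive upper bounds come from one construction.

**Proposition 1.** *Let $s_1,\dots,s_m\in\{0,\dots,n\}$ and $N_i=s_1+\dots+s_i$. The terminals can send positive integers $J_1,\dots,J_m$, in order, from which the decoder obtains $N_m$ exact samples. For every $q$,*
$$\sum_i\mathbb E\log J_i\le\sum_iC_q(n,s_i)+\Gamma(0,N_m)+m,\tag{6}$$
$$\mathbb P[J_i>2^l]\le2^{-[\,l-\Gamma(n-s_i,n)-\Gamma(N_{i-1},N_i)\,]/2}.\tag{7}$$

We use the following selection rule.

**Lemma 1** ([7], [8])**.** *Let $P\ll Q$ be laws on a finite set and let $f=P/Q$. Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process with independent marks $\tilde Y_j\sim Q$. Put $J=\arg\min_j\tau_j/f(\tilde Y_j)$ and $Y=\tilde Y_J$. Then $Y\sim P$ and $\mathbb E[J-1\mid Y]\le f(Y)$.*

*Proof.* The points $(\tau_j/f(\tilde Y_j),\tilde Y_j)$ form a Poisson process of intensity $\mathrm{Leb}\times P$. So the minimum $\Theta$ is standard exponential and independent of $Y\sim P$. Given $(\Theta,Y)$, the other original points form a Poisson process of intensity at most $\mathrm{Leb}\times Q$. On average, at most $\Theta f(Y)$ of them precede $\tau_J=\Theta f(Y)$. ∎

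### A. The Sampling Protocol

The decoder builds a list of samples, to which terminal $i$ adds a block $Y_i$ of length $s_i$.

*1) Prediction.* Laplace's rule predicts a symbol seen $x$ times among $j$ symbols with probability $(x+1)/(j+k)$. Let $Q_i$ be the law of the next $s_i$ symbols when this rule is applied successively, starting from $Y_1,\dots,Y_{i-1}$. All parties know $Q_i$.

*2) Encoding.* Let $P_i$ be the law of $s_i$ ordered draws without replacement from the histogram $T_i$. The terminal applies Lemma 1 to $(P_i,Q_i)$, with fresh common randomness, and sends the index $J_i$.

*3) Decoding.* All parties read off the selected mark $Y_i$.

### B. Cost Analysis

The law $P_i$ is the conditional law of the terminal's first $s_i$ samples given $T_i$. Hence $Y_i\sim q^{\otimes s_i}$, independently of the past, and the output is exact.

Let $Z_i$ be the histogram of $Y_i$ and let $\bar Z_i=Z_1+\dots+Z_i$. Laplace's rule gives a sequence of length $b$ with histogram $z$ the probability $2^{-\Gamma(0,b)}\prod_wz_w!/b!$. Comparing both $P_i$ and $Q_i$ with $q^{\otimes s_i}$, we find that $f_i=P_i(Y_i)/Q_i(Y_i)$ equals $u_iv_i$, where
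$$u_i=\frac{M_{n-s_i}(T_i-Z_i)}{M_n(T_i)},\qquad v_i=2^{\Gamma(N_{i-1},N_i)}\frac{M_{N_i}(\bar Z_i)}{M_{N_{i-1}}(\bar Z_{i-1})}.$$
Here $Z_i$ and $T_i-Z_i$ are independent multinomials. Thus $\mathbb E\log u_i=C_q(n,s_i)$. The product of the $v_i$ telescopes and is at most $2^{\Gamma(0,N_m)}$. Since $\mathbb E[1/f_i]\le1$, Lemma 1 and Jensen's inequality give
$$\mathbb E\log J_i\le\mathbb E\log(1+f_i)\le\mathbb E\log f_i+1.$$
This proves (6).

Next, adding a symbol $w$ to a histogram $x$ of size $j-1$ gives
$$\frac{M_{j-1}(x)}{M_j(x+e_w)}=\frac{x_w+1}{jq_w}.$$
Taking expected logarithms and using exchangeability proves (3). For each $x$, the mean of this ratio over $w\sim q$ is at most $1+(k-1)/j$. Adding the symbols of $Y_i$ to $T_i-Z_i$ one at a time gives the first of the bounds
$$\mathbb Eu_i\le2^{\Gamma(n-s_i,n)},\qquad\mathbb Ev_i\le2^{\Gamma(N_{i-1},N_i)}.\tag{8}$$
The second holds because $\sum_zM_{s_i}(z)\sum_xM_{N_i}(x+z)\le1$. Finally, Markov's inequality and the Cauchy–Schwarz inequality give
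$$\mathbb P[J_i>2^l]\le\mathbb E\min\{1,2^{-l}u_iv_i\}\le2^{-l/2}\sqrt{\mathbb Eu_i\,\mathbb Ev_i}.\tag{9}$$
This proves (7) and Proposition 1. ∎

### C. Proofs of the Upper Bounds

*Theorem 1(a).* Take $s_i=s$. Encode $J_i$ with the Elias delta code, whose length is at most $\log J_i+2\log(1+\log J_i)+1$. Apply (6) and Jensen's inequality.

*Corollary 1.* The empirical distribution of these samples satisfies (4), by the method of types [18].

*Theorem 2.* Take $\lceil n/2\rceil$ samples from each terminal until $N$ are collected. At most $1+2N/n$ terminals speak. By (8) and Jensen's inequality,
$$C_q(n,s_i)\le\Gamma(n-s_i,n)\le s_i\log(1+2k/n).$$
The bound on $L_{\rm int}$ follows from (6), since $\log(1+k/n)\ge1/n$ and $\Gamma(0,N)\ge1$.

For $L_{\rm non}$, let $\lfloor N/n\rfloor$ terminals send their histograms, and let one more send the histogram of $N\bmod n$ samples. The decoder arranges the $N$ symbols in a uniformly random order.

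*Theorem 3.* Charge the $j$-th output sample $\log(1+2k/n)+\log(1+(k-1)/j)$, which is at most $l/4$. Let each terminal take as many consecutive samples as possible, subject to at most $\lceil n/2\rceil$ samples and a total charge of at most $l/2$.

A terminal that does not finish the list takes at least $n/2$ samples or a charge of at least $l/4$. By (5), the list is finished. Each terminal sends $\min\{J_i,2^l\}$. By (7), this changes the run with probability at most $m2^{-l/4}$. ∎

## V. A Maximum Entropy Property of the Poisson Law

In this section information is measured in nats. For a law $Q$ on the nonnegative integers, let $\mu$ be its mean and $G(t)=\sum_xQ(x)t^x$ its generating function.

**Proposition 2.** *Let $Q$ be a random law on $\{0,\dots,n\}$ and let $\lambda,\sigma\ge0$. Suppose that*
$$\mathbb E\mu=\sigma+\lambda,\qquad\mathbb E\ln G(t)\le\sigma\ln t-\lambda(1-t)\quad(0<t<1).$$
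*Then $\mathbb EH(Q)\le h(\lambda)$.*

The proof bounds $H(Q)$ by an expression that is affine in $\mu$ and $\ln G$, and can therefore be averaged.

### A. Reduction to a Single Distribution

Fix $\lambda>0$. For a finitely supported $Q$, put $r(t)=G(t)e^{\lambda(1-t)}$ and
$$F(Q)=H(Q)-h(\lambda)+(\mu-\lambda)\ln\lambda-\int_0^1\Big[\mu-\lambda+\frac{e^{-\lambda(1-t)}}{1-t}\ln r(t)\Big]\frac{dt}{\ln(1/t)}.\tag{10}$$
The integrand is bounded uniformly over laws on $\{0,\dots,K\}$. Indeed, $\ln r(t)=-(\mu-\lambda)(1-t)+O((1-t)^2)$ near $1$, and $|\ln r(t)|\le\lambda+K\ln(1/t)$ everywhere.

**Lemma 2.** *$F(Q)\le0$ for every finitely supported $Q$.*

*Proof of Proposition 2.* Let $z$ be the smallest point in the support of $Q$. The ratio $\ln G(t)/\ln t$ lies in $[0,n]$ and tends to $z$ as $t\to0$. The hypothesis therefore gives $\mathbb Ez\ge\sigma$.

If $\sigma>0$, shift $Q$ down by $z$ with probability $\sigma/\mathbb Ez$, using an independent coin. This preserves entropy and reduces the problem to $\sigma=0$. If $\lambda=0$, then $Q$ is now the point mass at $0$. Otherwise, average (10), using $\mathbb E\mu=\lambda$, $\mathbb E\ln r(t)\le0$ and Lemma 2. ∎

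### B. Proof of Lemma 2

Frullani's formula states that
$$\int_0^1\frac{t^{a-1}-t^{b-1}}{\ln(1/t)}\,dt=\ln\frac ba\qquad(a,b>0).\tag{11}$$
Taking $a=1$ and summing over $b=1,\dots,x$ gives
$$\ln x!=\int_0^1\Big[x-\frac{1-t^x}{1-t}\Big]\frac{dt}{\ln(1/t)}.\tag{12}$$
We have $H(Q)=\lambda-\mu\ln\lambda+\sum_xQ(x)\ln x!-D(Q\|\pi_\lambda)$. Applying (12) here and in the same expression for $h(\lambda)$, we obtain
$$F(Q)=\int_0^1\frac{e^{-\lambda(1-t)}\,\phi(r(t))}{(1-t)\ln(1/t)}\,dt-D(Q\|\pi_\lambda),\qquad\phi(r)=r-1-\ln r.\tag{13}$$

By dominated convergence, $F$ is continuous on the simplex of laws on $\{0,\dots,K\}$. Let $Q$ be a maximizer there. The maximum is nondecreasing in $K$, so it suffices to bound it by a quantity that tends to zero as $K\to\infty$.

*1) The maximizer has full support.* By (10), shifting a law up by one changes $F$ by
$$\ln\lambda-\int_0^1\Big[\frac1{\ln(1/t)}-\frac{e^{-\lambda(1-t)}}{1-t}\Big]dt=-\int_\lambda^\infty\frac{e^{-u}}u\,du<0.$$
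The equality follows from two classical formulas for Euler's constant:
$$\gamma=\int_0^1\Big[\frac1{1-t}-\frac1{\ln(1/t)}\Big]dt=\int_0^\lambda\frac{1-e^{-u}}u\,du-\ln\lambda-\int_\lambda^\infty\frac{e^{-u}}u\,du.$$
Hence $Q(0)>0$, since otherwise shifting down would increase $F$.

It follows that $r\ge Q(0)$, so the integral in (13) has finite derivatives in the masses of $Q$. The term $-D(Q\|\pi_\lambda)$ has slope $+\infty$ at a zero mass. Thus $Q(x)>0$ for all $x\le K$. Moving mass between $x$ and $x+1$ gives the stationarity condition
$$\ln\frac{(x+1)Q(x+1)}{\lambda Q(x)}=\int_0^1\Big(\frac1{r(t)}-1\Big)\frac{t^x\,dt}{\ln(1/t)},\qquad0\le x<K.\tag{14}$$

Let $\alpha,\beta\ge0$ be the smallest numbers such that
$$t^\alpha\le r(t)\le t^{-\beta}\qquad(0<t<1).$$
They are finite because $t^K\le r(t)\le t^{-\lambda}$. We show that (14) improves each of these bounds.

*2) The exponent $\alpha$ is zero.* Insert $1/r\le t^{-\alpha}$ into (14) and use (11). This gives
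$$(x+1-\alpha)Q(x+1)\le\lambda Q(x)\qquad(x\ge0),\tag{15}$$
where the cases $x+1\le\alpha$ and $x\ge K$ are trivial. Multiply by $t^{x+1}$ and sum to get $tG'-\alpha(G-Q(0))\le\lambda tG$. Since $G\le1$,
$$(\ln r)'(t)=\frac{G'(t)}{G(t)}-\lambda\le\frac{\alpha(1-Q(0))}t.$$
Integrating from $t$ to $1$ gives $r(t)\ge t^{\alpha(1-Q(0))}$. Minimality forces $\alpha=0$. Now (15) yields $Q(x)\le Q(0)\lambda^x/x!$, and summing gives $Q(0)\ge e^{-\lambda}$.

*3) The exponent $\beta$ is small.* Inserting $1/r\ge t^\beta$ into (14) gives $(x+1+\beta)Q(x+1)\ge\lambda Q(x)$ for $x<K$. Summing as before,
$$tG'+\beta(G-Q(0))\ge\lambda t\,(G-Q(K)t^K).$$
Since $Q(0)\le G\le1$,
$$(\ln r)'(t)\ge-\frac1t\Big[\beta(1-Q(0))+\frac{\lambda Q(K)}{Q(0)}\Big].$$
After integration, minimality shows that $\beta$ is at most the bracket. Therefore
$$\beta\le\frac{\lambda Q(K)}{Q(0)^2}\le\beta_K:=\frac{e^\lambda\lambda^{K+1}}{K!}.$$

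*4) Conclusion.* We have $1\le r(t)\le t^{-\beta_K}$, and $\phi$ increases on $[1,\infty)$. By (13),
$$F(Q)\le\int_0^1\frac{\phi(t^{-\beta_K})}{(1-t)\ln(1/t)}\,dt.$$
This integral is finite when $\beta_K$ is replaced by $1/2$. Since $\beta_K\to0$, it tends to zero by dominated convergence. ∎

## VI. Lower Bounds

The following estimates pass from Poisson counts to histograms of fixed size. They are proved in Appendix A.

**Lemma 3.** *With absolute constants, for all $n\ge0$, $q$ and $\lambda>0$,*
$$h(\lambda)=\tfrac12\log(1+\lambda)+O(1),\qquad h'(\lambda)\succeq\log(1+1/\lambda),$$
$$H_n(q)=\sum_wh(nq_w)-\tfrac12\log(1+n)+O(1).$$

### A. A Bound for Posterior Laws

Fix $q\in\Delta^\circ$ and a most likely symbol $w_0$. For real $s\in[0,n]$, put
$$A(s)=\sum_{w\ne w_0}\big[h(nq_w)-h((n-s)q_w)\big].$$

**Proposition 3.** *Let $\mathsf Q$ be a random law on histograms of size $n$ with $\mathbb E\mathsf Q=M_n$. Let $G_w$ be the generating function of its $w$-th marginal. Suppose that, for some real $s\ge0$,*
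$$\mathbb E\ln G_w(t)\le sq_w\ln t+(n-s)\ln(1-q_w(1-t))\quad\text{for all }w,\ 0<t<1.\tag{16}$$
*Then $s\le n$, and with $A=A(s)$,*
$$\mathbb E\,D(\mathsf Q\|M_n)\ge A-\tfrac12\log(A+2)-O(1).$$

*Proof.* Divide (16) by $\ln t$ and let $t\to0$. The smallest support point of the $w$-th marginal then has expectation at least $sq_w$. That expectation is at most $nq_w$, so $s\le n$.

Apply Proposition 2 with $\sigma=sq_w$ and $\lambda=(n-s)q_w$. It shows that the $w$-th marginal has expected entropy at most $h((n-s)q_w)$.

Let $g=\lceil A\rceil+1$. We choose a set $\mathcal S\ni w_0$ with $q(\mathcal S)\ge1/(2g)$ whose symbols contribute at most $1$ to $A$. If $q_{w_0}\ge1/(2g)$, take $\mathcal S=\{w_0\}$. Otherwise all masses are below $1/(2g)$, and we can greedily form $g$ disjoint groups with masses in $[1/(2g),1/g)$. One group contributes at most $A/g\le1$, and we add $w_0$ to it.

The counts outside $\mathcal S$ have the entropy of the multinomial in which $\mathcal S$ is merged into one symbol. By Lemma 3, that entropy is at least
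$$\sum_{w\notin\mathcal S}h(nq_w)-\tfrac12\log(2g)-O(1).$$
Project $\mathsf Q$ onto these counts. Data processing and subadditivity of entropy give
$$\mathbb E\,D(\mathsf Q\|M_n)\ge\sum_{w\notin\mathcal S}\big[h(nq_w)-h((n-s)q_w)\big]-\tfrac12\log(2g)-O(1).$$
The sum is at least $A-1$. ∎

### B. Proof of Theorem 1(b) and the Lower Bound in Corollary 1

Let $\mathsf Q$ be the conditional law of $T_i$ given $V$ under $q$, for a uniformly random terminal $i$. Then $\mathbb E\mathsf Q=M_n$, and (2) gives $L(q)/m\ge\mathbb E\,D(\mathsf Q\|M_n)$.

Fix $w$ and $t$. Obtain $q'$ from $q$ by multiplying $q_w$ by $t$ and renormalizing. The likelihood ratio of all the data is $t^{\sum_iT_{iw}}(1-q_w(1-t))^{-mn}$. That of $V$ is its conditional expectation, which factorizes because the $T_i$ are independent given $V$. Hence
$$\tfrac1mD(P_q^V\|P_{q'}^V)=n\log(1-q_w(1-t))-\mathbb E\log G_w(t),$$
$$D(q\|q')=\log(1-q_w(1-t))-q_w\log t.$$
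So $N_{\rm eff}(q)\ge ms$ implies (16), for any real $s\ge0$.

For integer $s$, Lemma 3 gives
$$C_q(n,s)=A(s)+\frac12\log\frac{1+nq_{w_0}}{1+(n-s)q_{w_0}}-\frac12\log\frac{1+n}{1+n-s}+O(1)\le A(s)+O(1).$$
The function $x-\frac12\log(x+2)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Proposition 3 now proves Theorem 1(b).

Next assume (4). Then $\hat q\to q$ in probability under $q$. For $0<\epsilon<D(q\|q')$, the event in (4) therefore has probability tending to one under $q$. Data processing gives
$$\liminf\tfrac1mD(P_q^V\|P_{q'}^V)\ge sD(q\|q').$$
Pass to a subsequence that attains $\liminf L(q)/m$ and along which $\mathsf Q$ converges in distribution. This is possible because $\mathsf Q$ lies in a fixed compact simplex. On that simplex, $\ln G_w(t)$ and $D(\cdot\|M_n)$ are continuous. So the limit satisfies the hypotheses of Proposition 3, and the same bound follows. ∎

### C. The Interactive Lower Bound in Theorem 2

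*1) The term $N\log(1+k/n)$.* Let $q$ be uniform and suppose that $N_{\rm eff}(q)\ge N$. Let $m'>0$ be the expected number of terminals that write at least one bit. Condition the random law $\mathsf Q$ above on the event that the chosen terminal is one of them.

A silent terminal has posterior $M_n$, for which $\ln G_w(t)=n\ln(1-q_w(1-t))$. So the conditioned law still has mean $M_n$, and it satisfies (16) with $s=N/m'$. With $A=A(N/m')$, we get
$$L(q)\ge m'\max\big\{1,\ A-\tfrac12\log(A+2)-O(1)\big\}\succeq m'A.$$
By the bound on $h'$ in Lemma 3, $m'A\succeq N\log(1+k/n)$.

*2) The term $\Gamma(0,N)$.* Suppose that the protocol produces samples $Y^N$. For any prior on $q$,
$$\sup_qL(q)\ge I(q;V)\ge I(q;Y^N).$$

Under the uniform prior on $\Delta$, the histogram of $Y^N$ is uniform. Hence $I(q;Y^N)=\Gamma(0,N)-\mathbb EH_N(q)$. Lemma 3 and concavity give
$$H_N(q)\le\frac{k-1}2\log\Big(1+\frac N{k-1}\Big)+O(k)\le\frac12\Gamma(0,N)+O(k).$$
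This proves the bound when $N/k$ exceeds a large constant.

Otherwise, let $b=\min\{N,\lfloor k/2\rfloor\}$ and let $q$ be uniform on a random $b$-subset. If $Y^b$ shows $d$ distinct symbols, the posterior is uniform on the subsets containing them. Since $\mathbb Ed\ge b/2$,
$$I(q;Y^b)=\mathbb E\log\frac{\binom kb}{\binom{k-d}{b-d}}\ge\frac b2\log\frac kb\succeq\Gamma(0,N).\qquad∎$$

### D. The Non-interactive Lower Bound in Theorem 2

If $n<16k$, then $\Gamma(0,n)\preceq n\log(1+k/n)$, and the preceding bounds suffice. Otherwise put $K=\lfloor\log_{16}(n/k)\rfloor$, so that $\Gamma(0,n)\preceq kK$. We show that $N_{\rm eff}\ge N$ on $\Delta^\circ$ forces $\sup_qL(q)\succeq NkK/n$. The reason is that a terminal without feedback must pay separately for each of $K$ scales.

*1) Choose a prior.* Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[-1,1]^{\lfloor k/2\rfloor}$, and put $\theta=\sum_j4^{-j}\xi_j$. Let $q^\theta$ give the $a$-th pair of symbols the masses $(1\pm\theta_a)/k$, and give an unpaired symbol the mass $1/k$. Since $|\theta_a|\le1/3$,
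$$D(q^\theta\|q^{\theta'})\asymp\chi^2(q^\theta\|q^{\theta'})\asymp\|\theta-\theta'\|_2^2/k.$$

Fix a terminal and a value of $U$. Let $B$ be its message, with law $P_\theta$; we may assume that $\mathbb E|B|<\infty$. Put $I_0=H(B\mid\theta)$ and $I_j=I(\xi_j;B\mid\xi_{<j})$. Then $\sum_{j=0}^KI_j=H(B)\le\mathbb E|B|$.

Data processing for $\chi^2$ gives $P_\theta(b)^2/P_{\theta'}(b)\le(1+\chi^2(q^\theta\|q^{\theta'}))^n$. Hence, for every possible message $b$ and all $\theta,\theta'$,
$$\log\frac{P_\theta(b)}{P_{\theta'}(b)}\le\log\frac1{P_\theta(b)}+O\Big(\frac nk\|\theta-\theta'\|_2^2\Big).\tag{17}$$

*2) Bound the divergence at one scale.* Fix $j$. Obtain $\xi'$, and hence $\theta'$, by resampling $\xi_j,\dots,\xi_K$ independently. The quantity
$$D_j:=\mathbb E\,D(P_\theta\|P_{\theta'})=\mathbb E\log P_\theta(B)-\mathbb E\log P_{\theta'}(B)$$
depends only on the laws of $(\xi,B)$ and $(\xi',B)$. We may therefore evaluate it under another coupling with these two laws.

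Draw $(B,\xi_{<j})$ and set $\xi'_{<j}=\xi_{<j}$. For $i=j,\dots,K$ in turn, draw $(\xi_i,\xi_i')$ from an optimal quadratic coupling between the law of $\xi_i$ given $(B,\xi_{<i})$ and the uniform law. Each $\xi'_i$ is uniform given everything drawn before it, so both required laws are preserved.

Talagrand's inequality [19] states that $W_2^2(\nu,\nu_0)\preceq D(\nu\|\nu_0)$ for the standard Gaussian $\nu_0$ in any dimension, where $W_2$ is the quadratic Wasserstein distance. It passes to the uniform law on the cube, which is the image of $\nu_0$ under a $1$-Lipschitz injection. Thus $\mathbb E\|\xi_i-\xi_i'\|_2^2\preceq I_i$. By (17) and the Cauchy–Schwarz inequality,
$$D_j\preceq I_0+\frac nk\sum_{i=j}^K4^{-i-j}I_i.$$

*3) Sum over the scales.* Since $16^K\le n/k$,
$$\frac kn\sum_{j=1}^K16^jD_j\preceq I_0+\sum_{i=1}^KI_i\le\mathbb E|B|.$$
Sum this over the terminals and average over $U$. Without interaction, the divergences of the messages add up to that of $V$. So the total of the terms $D_j$ is at least $N\,\mathbb E\,D(q^\theta\|q^{\theta'})\succeq N16^{-j}$, where $\theta'$ is the independently resampled parameter. We conclude that $\sup_qL(q)\succeq NkK/n$. ∎

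## VII. Discussions

Theorem 1 gives the cost of a transcript that must serve every purpose. It does not bound the risk under one prescribed loss, for which a specialized protocol may be cheaper. The hashing protocol of [1] for $p>2$ and $n=1$ is an example. Theorem 4 identifies a regime in which specialization gains nothing to first order.

The leading constant in Theorem 1 is determined when $C$ is large. For bounded $C$, the additive terms are of the same order as the answer. Theorem 3 needs $l\succeq\log(mk)$ for a small error, so it does not reach the third term of (1). Finally, the selection rule can take time exponential in the message length. It would be useful to attain the same cost efficiently.

## Appendix A: Proof of Lemma 3

We work in nats. The first claim follows from continuity and the standard expansion $h(\lambda)=\frac12\ln(2\pi e\lambda)+o(1)$ as $\lambda\to\infty$.

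For $X\sim\pi_\lambda$, differentiation gives $h'(\lambda)=\mathbb E\ln\frac{X+1}\lambda\ge\ln\frac1\lambda$. This proves the second claim for $\lambda\le1/2$. Moreover,
$$\lambda h'(\lambda)=\mathbb E\Big[X\ln\frac X\lambda-X+\lambda\Big]\ge\mathbb E(\sqrt X-\sqrt\lambda)^2.$$
The right side is positive and continuous in $\lambda$. By the central limit theorem, its lower limit at infinity is at least $1/4$. This covers $\lambda\ge1/2$.

For the third claim, expand both entropies and use (12):
$$\sum_wh(nq_w)-H_n(q)=\ln\frac{n!\,e^n}{n^n}+\sum_w\int_0^1\frac{e^{-nq_wu}-(1-q_wu)^n}{u\ln\frac1{1-u}}\,du.$$
For $y\in[0,1]$ we have $0\le e^{-ny}-(1-y)^n\le ny^2e^{-ny}$. Since $\ln\frac1{1-u}\ge u$, the $w$-th integral lies in $[0,q_w]$. Stirling's formula completes the proof. ∎

## Appendix B: Proof of Theorem 4

### A. The Upper Bound

Fix $0<\epsilon<1-4^{-\rho}$ and put $\rho'=\frac12\log\frac1{1-\epsilon}$. Choose $\eta\in(0,1)$ with $\rho'+5\eta<\rho$. Constants below may depend on $\rho,\epsilon,\eta$.

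Each terminal replaces each sample, independently with probability $\eta$, by a uniform symbol. We run the protocol of Section IV on the resulting distribution $\tilde q=(1-\eta)q+\eta/k$, truncating the indices to $l$ bits.

By the schedule of Theorem 3, the first $O(\log n)=o(m)$ terminals supply $\lceil n/\eta\rceil$ samples. Every later terminal supplies $s=\lfloor\epsilon n\rfloor$ samples. For a later terminal, (8) gives $\mathbb Ev_i\le2^{2\eta k}$, so
$$\mathbb P[v_i>2^{3\eta k}]\le2^{-\eta k}.$$

To bound $u_i$, write $Z=Z_i$ and $X=T_i-Z_i$. Since $\pi_j(j)$ decreases in $j$,
$$u_i\le\prod_wg_w,\qquad g_w=\frac{\pi_{(n-s)\tilde q_w}(X_w)}{\pi_{n\tilde q_w}(X_w+Z_w)}.$$
The pair $(X,Z)$ is distributed as a family of independent Poisson counts, with means $(n-s)\tilde q_w$ and $s\tilde q_w$, conditioned on its two totals. The conditioning event has probability at least $1/(e^2n)$.

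Without the conditioning, the $g_w$ are independent, $\mathbb E[1/g_w]\le1$, and
$$\mathbb Eg_w=\sum_x\pi_{(n-s)\tilde q_w}(x)\sum_z\binom{x+z}z\Big(\frac sn\Big)^z\Big(1-\frac sn\Big)^x=\frac n{n-s}.$$
So the $\log g_w$ are uniformly sub-exponential. Their means $h(n\tilde q_w)-h((n-s)\tilde q_w)$ tend uniformly to $\rho'$, because $n\tilde q_w\ge\eta n/k\to\infty$. Bernstein's inequality gives
$$\mathbb P[u_i>2^{(\rho'+\eta)k}]\le e^2n\,e^{-\Omega(k)}.$$

By the first inequality in (9), some index is truncated with probability at most $mn\,e^{-\Omega(k)}=o(1/(mn))$. The untruncated protocol yields $N\ge(1-o(1))\epsilon mn$ exact samples from $\tilde q$.

The decoder forms the empirical distribution, inverts the smoothing, and projects onto $\Delta$. Its risk is at most $(1-\eta)^{-2}N^{-1}+o(1/(mn))$, uniformly in $q$. Let $\eta\to0$ and $\epsilon\to1-4^{-\rho}$.

### B. The Lower Bound

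We follow the Fisher information method of [4]. Fix $\eta\in(0,1/2)$. Give $q_1,\dots,q_{k-1}$ independent squared-cosine priors on $[(1-2\eta)/k,(1-\eta)/k]$, so that $q_k\ge\eta$. The prior Fisher information has trace $\mathcal J_0=O(k^3/\eta^2)$.

Fix $q$ in this box. Let $\bar D$ be the average of $\mathbb E\operatorname{Var}(T_{iw}\mid V)$ over all $i$ and $w<k$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [18]. By (2) and concavity,
$$l\ge H_n(q)-\frac{k-1}2\log\Big(2\pi e\Big(\bar D+\frac1{12}\Big)\Big).$$
Lemma 3 and the expansion of $h$ give $H_n(q)\ge\frac{k-1}2\log(2\pi e(1-2\eta)n/k)-o(k)$. Hence $\bar D\ge(1-2\eta-o(1))4^{-\rho}n/k$.

Put $S_w=\sum_iT_{iw}$ and $\kappa=1-(1-2\eta)4^{-\rho}$. Conditional independence gives
$$\sum_{w<k}\operatorname{Var}\mathbb E[S_w\mid V]=\sum_{w<k}\operatorname{Var}S_w-m(k-1)\bar D\le(\kappa+o(1))mn.$$
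The score of $V$ for the parameter $q_w$ is $\mathbb E[S_w/q_w-S_k/q_k\mid V]$, and $\operatorname{Var}(S_k/q_k)\le mn/\eta$. By the triangle inequality in $L^2$, the Fisher information of $V$ has trace
$$\mathcal J(q)\le\frac{(\kappa+o(1))\,k^2mn}{(1-2\eta)^2},$$
uniformly over the box.

The van Trees inequality [20] bounds the Bayes risk below by $(k-1)^2/(\mathbb E\mathcal J+\mathcal J_0)$. Since $\mathcal J_0=o(k^2mn)$, letting $\eta\to0$ completes the proof. ∎
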